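# Density-adaptive graph regularization with few labels: a sharp threshold and the limit network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizer of a random neighborhood graph with degree-dependent weights approximates $\int\|\nabla f\|^2p^\gamma$, where $p$ is the density of the data. It is meant to implement the cluster assumption, yet with few labels its minimizer collapses to a constant. We show that the collapse ends when $\gamma$ grows logarithmically. Take $n$ points from a positive Lipschitz density on a closed manifold of dimension $m\ge2$, a bandwidth $h\to0$ with $nh^m/\log n\to\infty$, and $\ell\le nh^2$ fixed or random labeled points. As $\gamma\to\infty$, two differently labeled clusters are recovered if $\gamma$ exceeds an explicit multiple of $\log(nh^2/\ell)$, and they are merged for every smaller multiple. We then determine the limit for fixed labels and smooth Morse densities satisfying a transversality condition, under a growth restriction that allows polylogarithmic degrees. The minimizer is constant on the basin of each mode, and its values are the potentials of an explicit finite electrical network. The same network gives the asymptotics of the resistance distance.

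## 1 Introduction

Graph-based semi-supervised learning rests on the cluster assumption: labels should rarely change inside a region of high density. Hein [14] gave this idea a precise form. He proved that the smoothness functional of a neighborhood graph with the weights of Coifman and Lafon [9] converges, uniformly over Hölder balls, to $\int_M\|\nabla f\|^2p^\gamma dV$. The exponent $\gamma$ is chosen by the user. He argued that $\gamma>0$ suits problems with few labels, because changes of $f$ are then cheap only where $p$ is small. The goal of this paper is to decide when the minimizer really behaves in this way, and to compute it.

What has been learned since is mostly negative. For the standard weights in dimension at least two, the minimizer with finitely many labels becomes constant apart from spikes at the labels [18, 12, 20]. Calder, Slepčev and Thorpe [8] showed that of the order of $nh^2$ labels are needed to prevent this. For the same reason the resistance distance retains only the degrees of its two endpoints [16]. The known remedies change the method. They use non-quadratic or higher-order functionals [12, 20, 21], weights that depend on the labeled points [7], or sources in place of constraints [4]. The consistency results of [15] assume a graph that is already nearly disconnected.

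We keep the functional and the weights of [14] and let $\gamma$ depend on $n$. First, we find the sharp threshold at which the collapse ends. On the exponential scale, the number of labels needed to separate two clusters drops from $nh^2$ to $nh^2e^{-\theta_*\gamma}$, with an explicit $\theta_*>0$. Thus one label per cluster suffices for $\gamma$ of order $\log n$. Second, for fixed labels and under Assumption 2 below, we identify the minimizer on both sides of the threshold and inside the critical window. Third, under the same assumption we find the additional term in the resistance distance that carries the cluster structure.

Several ingredients have predecessors. On a fixed graph, large powers of the weights lead to maximum spanning forests [10], and extreme degree normalizations lead to mean shift [11]. Neither limit sees the competition between $\gamma$ and $n$. The conductance of a saddle point is the Eyring–Kramers capacity [3]. Networks of saddles appear in [1], and test function arguments for small-noise diffusions in [13]. Our discretization follows [5], and our regularity proof uses the compactness method of [2]; see [6] for regularity with the standard weights.

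The main difficulty is that the relevant currents differ by factors exponential in $\gamma$, while the sampled weights are known only up to much larger relative errors. We handle this by proving Kirchhoff's law separately across every cut, with an error that is small relative to that cut.

## 2 Regularization with few labels and its limit

We first define the estimator. We then describe its limit and sketch the results.

### 2.1 The regularizer and the estimator

Let $M\subset\mathbb R^d$ be an $m$-dimensional submanifold and $\mathcal X\subset M$ a set of $n$ vertices. A subset $Z$ of $\ell$ vertices carries labels $y_z\in[-1,1]$. For a kernel $k$ put

$$C_1=\int_{\mathbb R^m}k(\|y\|^2)\,dy,\qquad C_2=\int_{\mathbb R^m}k(\|y\|^2)\,y_1^2\,dy,\qquad d_{h,n}(x)=\frac1{nh^m}\sum_{x'\in\mathcal X}k\Big(\frac{\|x-x'\|^2}{h^2}\Big).$$

The weights and the regularizer are

$$w(x,x')=\frac{2\,k(\|x-x'\|^2/h^2)}{C_2\,n(n-1)\,h^{m+2}}\Big(\frac{d_{h,n}(x)\,d_{h,n}(x')}{C_1^2}\Big)^{\gamma/2-1},\qquad \mathcal E(f)=\frac12\sum_{x,x'}w(x,x')\big(f(x)-f(x')\big)^2 .$$

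This is the functional $S_{\lambda,h,n}$ of [14] with $\gamma=2-2\lambda$, multiplied by $2C_1^{2\lambda}/C_2$. Deleting loops, as is done there, affects none of our estimates.

Write $w(x)=\sum_{x'}w(x,x')$ and $I_f(x)=\sum_{x'}w(x,x')(f(x)-f(x'))$. We call $f$ *harmonic* at $x$ if $I_f(x)=0$. The bilinear form of $\mathcal E$ is $\mathcal E(f,\varphi)=\sum_xI_f(x)\varphi(x)$. Expanding the squares gives, for all $f$ and $\chi$,

$$\mathcal E(\chi f)=\sum_xI_f(x)\chi(x)^2f(x)+\frac12\sum_{x,x'}w(x,x')f(x)f(x')\big(\chi(x)-\chi(x')\big)^2. \tag{1}$$

For $\mu>0$ the estimator $u$ minimizes $\sum_{z\in Z}(f(z)-y_z)^2+\mu\,\mathcal E(f)$. For $\mu=0$ it minimizes $\mathcal E$ subject to $f(z)=y_z$. On a connected graph $u$ is unique, $|u|\le1$, and

$$I_u(x)=0\quad(x\notin Z),\qquad \mu I_u(z)=y_z-u(z)\quad(z\in Z). \tag{2}$$

### 2.2 The network of modes and passes

Let $H=\log p$, and let $\Delta_\gamma=\Delta_M+\gamma\langle\nabla H,\nabla\,\cdot\,\rangle$ be the weighted Laplacian. Suppose that $H$ is a Morse function.

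A *mode* is a local maximum $a$. Its *basin* $W_a$ is the open set of points that converge to $a$ under $\dot x=\nabla H$, and we write $a(x)=a$ for $x\in W_a$. The basins cover $M$ up to a null set. A *pass* is a critical point $s$ at which $\nabla^2H$ has exactly one positive eigenvalue $\nu_s$. Two ascending flow lines leave $s$. We will assume that they end in modes $a_+(s)$ and $a_-(s)$.

**Definition 1 (Limit network).** *The nodes are the modes and one terminal for each $z\in Z$. Each pass $s$ gives an edge between $a_+(s)$ and $a_-(s)$, and each terminal $z$ is joined to $a(z)$. The conductances are*

$$g_s=p(s)^\gamma\Big(\frac{2\pi}\gamma\Big)^{\frac m2-1}\frac{\nu_s}{\sqrt{|\det\nabla^2H(s)|}},\qquad g_z=\Big(\mu+\frac{C_2\,nh^2}{2C_1\,p(z)^{\gamma-1}}\Big)^{-1}.$$

*We denote by $F$ the function on the nodes that equals $y_z$ at each terminal $z$ and is harmonic at each mode.*

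**Sketch of main result.** *Let the labels be fixed, let $p$ be a smooth Morse density as above, and suppose that $\gamma\ge1$ does not grow too fast. Then almost surely $u(x)-F(a(x))\to0$, uniformly over the unlabeled vertices in any compact subset of the basins.*

The exact statement is Theorem 3. To interpret it, take $\mu=0$. For fixed $\gamma$ a label has conductance of order $1/(nh^2)$ and a pass has conductance of order one. All modes are then short-circuited, which is the known collapse. A label overcomes a pass when $(p(z)/p(s))^\gamma$ exceeds roughly $nh^2$. This comparison does not depend on the Morse structure, and Theorem 2 proves it for all positive Lipschitz densities.

## 3 Harmonic functions on the weighted graph

In this section we show that a bounded function that is harmonic off the labels is uniformly close to an almost harmonic function of $\Delta_\gamma$, even when $\gamma\to\infty$.

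### 3.1 Technicalities on the random graph

The following is assumed throughout the paper.

**Assumption 1**

- *$M$ is a smooth, compact, connected submanifold without boundary, and $m\ge2$.*
- *$p$ is a positive Lipschitz probability density with respect to the volume $dV$.*
- *$k:[0,\infty)\to[0,\infty)$ is Lipschitz, non-increasing and supported in $[0,1]$, with $k(0)>0$.*
- *The parameters $h$, $\gamma\ge1$ and $\mu\ge0$ depend on $n$, with $h\to0$ and $nh^m/\log n\to\infty$.*
- *Either $Z\neq\emptyset$ and its labels are fixed and the other vertices are i.i.d. from $p$ (fixed labels), or all vertices are i.i.d. and $Z$ consists of the first $\ell$ of them, where $\ell\to\infty$ and $\ell\le nh^2$ (random labels).*

Put

$$\varepsilon=h+\Big(\frac{\log n}{nh^m}\Big)^{1/(m+2)}.$$

Balls $B(x,r)$ refer to the geodesic distance $d_M$, and $\langle f\rangle_\Omega$ is the volume average over $\Omega$. We fix a small radius $r_1$ below the injectivity radius. Constants $c,C>0$ do not depend on $n$.

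**Lemma 1.** *Almost surely, for large $n$, there is a map $T:M\to\mathcal X$ with $d_M(x,Tx)\le C\varepsilon h$ and $\operatorname{vol}(T^{-1}x)=(1+O(\varepsilon))/(np(x))$ for every vertex $x$. With $\tilde f=f\circ T$,*

$$\mathcal E(f)=\frac12\iint J(x,y)\big(\tilde f(x)-\tilde f(y)\big)^2dV(x)\,dV(y),$$

*where*

$$J(x,y)=\frac{2\,(p(x)p(y))^{\gamma/2}}{C_2h^{m+2}}\,e^{O(\gamma\varepsilon)}\Big(k\big(d_M(x,y)^2/h^2\big)+O(\varepsilon)\mathbb 1_{d_M(x,y)\le2h}\Big). \tag{3}$$

*The graph is connected, and for every vertex*

$$w(x)=\frac{2C_1\,p(x)^{\gamma-1}}{C_2\,nh^2}\,e^{O(\gamma\varepsilon)}. \tag{4}$$

**Proof:** Take the Voronoi cells $Q$ of a maximal $A\varepsilon h$-separated set, and let $P(Q)=\int_Qp\,dV$. Then $nP(Q)\varepsilon^2\ge cA^m\log n$. For a large constant $A$, Chernoff's bound and the Borel–Cantelli lemma show that eventually every cell contains $(1+O(\varepsilon))nP(Q)$ vertices. Split each cell into pieces of equal volume, one for each of its vertices. This defines $T$.

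Let $J(x,y)$ be $w(Tx,Ty)$ divided by the volumes of the pieces containing $x$ and $y$. If $d_M(x,y)\le2h$, then $\|Tx-Ty\|=d_M(x,y)+O(\varepsilon h)$. Otherwise $\|Tx-Ty\|>h$. Hence $k(\|Tx-Ty\|^2/h^2)$ has the form of the last factor in (3). Integrating it gives $d_{h,n}(Tx)=C_1p(x)(1+O(\varepsilon))$, and (3) and (4) follow.

Choose $r_0>0$ with $k(r_0^2)>0$. Then $J>0$ at distances up to $r_0h$, so the graph is connected. □

From now on we work on this event. For $f\in L^2(M)$ define

$$D_f(x)^2=h^{-m-2}\int_{B(x,2h)}\big(f(x)-f(y)\big)^2dV(y).$$

For a function on the vertices, $D_f$ means $D_{\tilde f}$. Let $\bar f(x)$ be the average of $f$ against a smooth radial bump of radius $h$ centered at $x$. The Cauchy–Schwarz inequality gives

$$\|\nabla\bar f\|+h^{-1}|f-\bar f|\le CD_f. \tag{5}$$

**Lemma 2.**

*(a) For $f:\mathcal X\to\mathbb R$ one has $\int_MD_f^2\,p^\gamma dV\le Ce^{C\gamma\varepsilon}\mathcal E(f)$.*

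*(b) For $f\in L^2(M)$ and a fixed connected smooth domain $\Omega$, one has $\int_\Omega|f-\langle f\rangle_\Omega|^2\le C_\Omega\int_\Omega D_f^2$. For balls of radius $r\in[h,r_1]$ this holds with $C_\Omega=Cr^2$.*

*(c) For $f\in L^2(M)$ and $h\le r'\le r\le r_1$,*

$$\big|\langle f\rangle_{B(x,r')}-\langle f\rangle_{B(x,r)}\big|^2\le Ch^{2-m}\log n\int_{B(x,r)}D_f^2 .$$

**Proof:** (a) By (3) the bound holds if $2h$ is replaced by $r_0h$ in the definition of $D_f$. Cover $M$ with bounded overlap by balls of radius $r_0h/4$. Two points at distance at most $2h$ are joined by a chain of boundedly many intersecting balls, and points in consecutive balls are within $r_0h$. Apply the triangle inequality along the chain and average over the intermediate points. Along a chain $p^\gamma$ changes by a factor $e^{O(\gamma h)}$.

(b) Apply the Poincaré inequality to $\bar f$ and use (5).

(c) By (5) we may replace $f$ by $\bar f$ on the left. Consider two consecutive dyadic annuli of radius about $\rho$. By the Poincaré inequality on their union, the two means of $\bar f$ differ by at most $C\rho^{1-m/2}$ times the $L^2$ norm of $\nabla\bar f$ on that union. The first and last annuli are compared with the two balls in the same way. There are $O(\log n)$ annuli, so the Cauchy–Schwarz inequality gives the claim. □

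### 3.2 Approximation by the weighted Laplacian

In this subsection the labels are fixed, $p$ is smooth, and

$$\gamma^{m+5}\,\varepsilon\to0. \tag{6}$$

In particular $\gamma\varepsilon\to0$. We will often use that $p^\gamma$ varies by a bounded factor on balls of radius $O(1/\gamma)$.

The next lemma is a bilinear form of the convergence studied in [14]. Only one of the two functions has to be smooth.

**Lemma 3.** *Let $f:\mathcal X\to\mathbb R$ and $\varphi\in C^3(M)$, and put $\varphi_j(x)=\sup_{B(x,3h)}\|\nabla^j\varphi\|$. Then*

$$\Big|\mathcal E(f,\varphi)+\int\tilde f\,\Delta_\gamma\varphi\;p^\gamma dV\Big|\le C\int\Big(\gamma\varepsilon D_f\,\varphi_1+h|\tilde f|\big(\gamma^2\varphi_1+\gamma\varphi_2+\varphi_3\big)\Big)p^\gamma dV .$$

**Proof:** Let $J_0$ be the kernel (3) without its error terms. Replacing $J$ by $J_0$ and $\varphi\circ T$ by $\varphi$ costs at most the first term on the right. By symmetry, what remains is

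$$-\int\tilde f(x)\int J_0(x,y)\big(\varphi(y)-\varphi(x)\big)dV(y)\,dV(x).$$

For $y=\exp_x\xi$ with $\|\xi\|\le h$ we have

$$(p(y)/p(x))^{\gamma/2}dV(y)=\big(1+\tfrac\gamma2\langle\nabla H,\xi\rangle+O(\gamma^2h^2)\big)d\xi,$$

$$\varphi(y)-\varphi(x)=\langle\nabla\varphi,\xi\rangle+\tfrac12\nabla^2\varphi(\xi,\xi)+O(h^3\varphi_3).$$

Odd terms integrate to zero. So the inner integral equals $p(x)^\gamma\big(\Delta_\gamma\varphi+O(h(\gamma^2\varphi_1+\gamma\varphi_2+\varphi_3))\big)$. □

**Proposition 1.** *There is $\beta>0$ such that, for large $n$, every $f$ with $|f|\le1$ that is harmonic off $Z$ satisfies*

$$|f(x)-f(x')|\le C\big(\gamma\,d_M(x,x')+\gamma h\big)^\beta+C\Big(\frac{\log n}{nh^m}\Big)^{1/2},\qquad x,x'\in\mathcal X\setminus Z.$$

The proof is in the appendix. The bound shows in particular that each spike is confined to its labeled vertex.

**Theorem 1.** *Let the labels be fixed, let $p$ be smooth and assume (6). Let $f=f_n$ be harmonic off $Z$ with $|f|\le1$. Then for all $\varphi\in C^3(M)$,*

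$$\Big|\sum_{z\in Z}I_f(z)\varphi(z)+\int\tilde f\,\Delta_\gamma\varphi\;p^\gamma dV\Big|\le C\gamma^2\varepsilon\,\sup_M\Big(p^\gamma\sum_{j=1}^3\|\nabla^j\varphi\|\Big). \tag{7}$$

*Moreover there are smooth functions $v=v_n$ on $M$ with*

$$|v|\le1,\qquad\|\Delta_\gamma v\|_\infty\to0,\qquad\sup_{M\setminus T^{-1}Z}|\tilde f-v|\to0. \tag{8}$$

**Proof:** Cover $M$ by $O(\gamma^m)$ balls of radius $r_1/(3\gamma)$ whose triples have bounded overlap. For a ball with center $x$, let $\chi$ be a $C\gamma$-Lipschitz cutoff that equals one on the doubled ball and vanishes outside the tripled ball. Since $|I_f(z)|\le2w(z)$, (1) and (4) give

$$\mathcal E(\chi f)\le Cp(x)^\gamma\big(\gamma^{2-m}+\ell'/(nh^2)\big),$$

where $\ell'$ counts the labeled points in the tripled ball. Apply Lemma 2(a) and sum over the balls to obtain $\int_MD_f^2\,dV\le C\gamma^2$. Now (7) follows from Lemma 3.

Put $\sigma=(\gamma^{m+5}\varepsilon)^{1/(m+4)}$ and $\tau=\sigma/\gamma$, so that $\sigma\to0$. Let $q_t(x,y)$ be the symmetric heat kernel of $\Delta_\gamma$ with respect to $p^\gamma dV$, and set

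$$v(x)=\int q_{\tau^2}(x,y)\tilde f(y)\,p(y)^\gamma dV(y).$$

After parabolic rescaling by $\tau$, the heat equation on $B(y,\tau)\times[\tau^2/2,\tau^2]$ has uniformly smooth coefficients, because $\gamma\tau\le1$. Interior estimates bound the derivatives of a solution by its mean modulus on this cylinder. Since $q_t\ge0$ and $\int q_t(x,\cdot)p^\gamma dV=1$, we get

$$p(y)^\gamma\,\|\nabla_y^jq_{\tau^2}(x,y)\|\le C\tau^{-m-j},\qquad0\le j\le3.$$

Use (7) with $\varphi=q_{\tau^2}(x,\cdot)$, and note that $1/(nh^2)\le\varepsilon$. This gives

$$|\Delta_\gamma v(x)|\le C\tau^{-m}/(nh^2)+C\gamma^2\varepsilon\,\tau^{-m-3}\le C\sigma .$$

In time $\tau^2$ the diffusion generated by $\Delta_\gamma$ has mean square displacement $O(\tau^2+\gamma^2\tau^4)=O(\tau^2)$. Hence it ends within $\sqrt\sigma/\gamma$ of its starting point with probability $1-O(\sigma)$. It ends in $T^{-1}Z$ with probability $O(\tau^{-m}/n)=o(1)$. Proposition 1 now gives the last claim in (8). □

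## 4 The limit of the estimator

### 4.1 Assumptions

The threshold in Theorem 2 needs only Assumption 1. For the exact limit we add the following.

**Assumption 2**

- *$p$ is smooth and all its critical points are non-degenerate.*
- *Both ascending flow lines from every pass end in modes.*
- *The labels are fixed, and every labeled point lies in a basin.*
- *Condition (6) holds.*

The second item holds whenever the gradient flow is Morse–Smale. The third excludes a null set of positions. For $\gamma=O(\log n)$, condition (6) only asks that $1/h$ and $nh^m$ exceed suitable powers of $\log n$. For $h=n^{-b}$ with $0<b<1/m$, it allows $\gamma$ to be a small power of $n$.

The next two lemmas hold under Assumption 2 and are proved in the appendix. For a set $A$ of modes put $W_A=\bigcup_{a\in A}W_a$. Let $\partial A$ be the set of passes with exactly one end in $A$, oriented so that $a_+(s)\in A$.

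**Lemma 4.** *(a) Every pass $s$ has a chart $(\xi,\eta)\in\mathbb R\times\mathbb R^{m-1}$ centered at $s$ whose coordinate vectors at $s$ are orthonormal eigenvectors of $\nabla^2H(s)$, with eigenvalues $\nu_s,-\nu_2,\dots,-\nu_m$. On a box $N_s=\{|\xi|\le\delta,\|\eta\|\le\delta\}$,*

$$\langle\nabla H,\nabla\xi\rangle=\big(\nu_s+O(|\xi|+\|\eta\|)\big)\xi,\qquad \xi\langle\nabla H,\nabla\xi\rangle\ge c\xi^2,\qquad\langle\nabla H,\nabla\|\eta\|^2\rangle\le0,$$

*and $H\le H(s)+C\xi^2-c\|\eta\|^2$. Moreover $N_s\cap\{\pm\xi>0\}\subset W_{a_\pm(s)}$.*

*(b) Let $A$ be a non-empty proper set of modes and $\Gamma=\overline{W_A}\cap\overline{W_{A^c}}$. Then $\Gamma$ is non-empty, meets no basin and contains $\partial A$. The maximum of $H$ on $\Gamma$ is attained only at points of $\partial A$.*

In particular the limit network is connected, so $F$ is well defined.

**Lemma 5.** *Let $\gamma\to\infty$, and let $v=v_n$ be smooth with $|v|\le1$ and $\|\Delta_\gamma v\|_\infty\to0$. Then $v-v(a)\to0$ uniformly on compact subsets of $W_a$. There is a constant $R$ such that, uniformly on $N_s\cap\{\pm\xi>0\}$,*

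$$|v-v(a_\pm(s))|\le2\,\frac{R/\gamma+\|\eta\|^2}{\xi^2}+o(1). \tag{9}$$

### 4.2 Results and proofs

We begin with the threshold. The relevant parameter, when the limit exists, is

$$\theta=\lim_{n\to\infty}\frac{\log(nh^2/\ell)}{\gamma}\in[0,\infty].$$

We call $u$ *asymptotically constant* on an open set if for each compact subset $K$ there are numbers $b_n$ with $\frac1n\sum_{x\in\mathcal X\cap K}(u(x)-b_n)^2\to0$ in probability. If one can take $b_n=y$, we write $u\to y$ on that set.

**Theorem 2.** *Let Assumption 1 hold and let $\mu=0$.*

*(a) If $\theta=\infty$, then $u$ is asymptotically constant on $M$.*

*(b) Let $\theta<\infty$ and $\gamma\to\infty$. Let $\mathcal C$ be a connected component of $\{p>t\}$ with $t>0$, and call $\mathcal C\cap\{p>e^\theta t\}$ its core. If all labeled points in the core have the same label $y$, then $u$ is asymptotically constant on $\mathcal C$.*

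*(c) If in addition the core contains a labeled point (fixed labels) or is non-empty (random labels), then $u\to y$ on $\mathcal C$.*

**Proof:** We use $\mathcal E(f)\le2\sum_xw(x)f(x)^2$.

(a) Compare $u$ with the function that equals $y_z$ on $Z$ and zero elsewhere. By (4) and Lemma 2(a), $\int_MD_u^2\le e^{C\gamma}\ell/(nh^2)\to0$. Apply Lemma 2(b) with $\Omega=M$.

(b) Choose a connected smooth domain $\Omega\supset K$ with closure in $\mathcal C$, and a level $t_1$ with $t<t_1<\inf_\Omega p$. Let $\chi_0=\min\{1,(p-t)/(t_1-t)\}$ on $\mathcal C$ and $\chi_0=0$ elsewhere. This function is Lipschitz, and it is locally constant on $\{p>t_1\}$. So (3) gives $\mathcal E(\chi_0)\le e^{o(\gamma)}t_1^\gamma$.

Obtain $\chi$ from $\chi_0$ by setting it to zero at the labeled points outside the core. By (4),

$$\mathcal E(\chi-\chi_0)\le e^{o(\gamma)}(e^\theta t)^\gamma\,\ell/(nh^2)=e^{o(\gamma)}t^\gamma .$$

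The function $f=\chi(u-y)$ vanishes on all of $Z$. Hence (1) and (2) give $\mathcal E(f)\le4\mathcal E(\chi)$, and Lemma 2(a) yields

$$\int_MD_f^2\,p^\gamma dV\le e^{o(\gamma)}t_1^\gamma. \tag{10}$$

Thus $\int_\Omega D_f^2\to0$, and $\tilde f-\langle\tilde f\rangle_\Omega\to0$ in $L^2(\Omega)$. In $\Omega$ we have $f=u-y$ except at $\ell=o(n)$ vertices. This proves (b).

(c) Take a small ball $B$ such that the closure of its double $2B$ lies in the core. For fixed labels, center it at a labeled point. Choose $\Omega\supset2B$, and take $t_1$ so close to $t$ that $\inf_{2B}p>e^\theta t_1$. Consider the Hilbert seminorm $[\phi]^2=\int_{2B}D_\phi^2$ on $L^2(M)$. By (10),

$$(nh^2/\ell)\,[\tilde f]^2\to0 .$$

For $z\in Z\cap B$, the function $\tilde f$ vanishes on $T^{-1}z$, a set of volume at least $c/n$. So $\langle\tilde f\rangle_{B(z,h)}^2\le Cnh^2\int_{T^{-1}z}D_f^2$. These sets are disjoint, and therefore

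$$\Big|\frac1\ell\sum_{z\in Z\cap B}\langle\tilde f\rangle_{B(z,h)}\Big|^2\le C\,\frac{nh^2}\ell\,[\tilde f]^2\to0. \tag{11}$$

Define the functionals $\Lambda_x(\phi)=\mathbb 1_B(x)\big(\langle\phi\rangle_{B(x,h)}-\langle\phi\rangle_{2B}\big)$. By Lemma 2(b) and (c), their squared dual norms are at most $Ch^{2-m}\log n\le Cnh^2$. By Lemma 2(b), the mean $\int\Lambda_x\,p(x)dV(x)$ has bounded norm. Hence $\ell^{-1}\sum_{z\in Z}\Lambda_z$ has squared norm $O(nh^2/\ell)$. For fixed labels this is deterministic. For random labels it holds in expectation, by independence.

It follows that $\ell^{-1}\sum_z\Lambda_z(\tilde f)\to0$ in probability. The fraction of labeled points in $B$ is bounded below with probability tending to one. Comparison with (11) gives $\langle\tilde f\rangle_{2B}\to0$, so $\tilde f\to0$ in $L^2(\Omega)$. □

**Corollary 1 (Sharp threshold).** *Let Assumption 1 hold with $\mu=0$ and $\gamma\to\infty$. Suppose that $\{p>t_*\}$ has exactly two components $\mathcal C_1,\mathcal C_2$, which lie in one component of $\{p>t\}$ for every $t<t_*$. Suppose that the labeled points in $\mathcal C_i$ have label $y_i$. For fixed labels assume $Z\cap\mathcal C_i\neq\emptyset$ and put $p_i=\max_{Z\cap\mathcal C_i}p$. For random labels put $p_i=\max_{\mathcal C_i}p$. Let*

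$$\theta_*=\log\big(\min\{p_1,p_2\}/t_*\big).$$

*If $\theta<\theta_*$, then $u\to y_i$ on $\mathcal C_i$ for $i=1,2$. If $\theta>\theta_*$, then $u$ is asymptotically constant on $\mathcal C_1\cup\mathcal C_2$.*

**Proof:** In the first case apply Theorem 2(c) at the level $t_*$. If $\theta_*<\theta<\infty$, choose $t<t_*$ with $e^\theta t>\min\{p_1,p_2\}$. The labeled points in the core of the merged component then lie in a single $\mathcal C_i$, so Theorem 2(b) applies. If $\theta=\infty$, use Theorem 2(a). □

We turn to the exact limit. Let $v$ be the function that Theorem 1 associates with $u$, and put $u_a=v(a)$ for each mode $a$.

**Proposition 2 (Kirchhoff's law).** *Under Assumptions 1 and 2, $u(x)-u_a\to0$ uniformly over the unlabeled vertices in compact subsets of $W_a$. For every $z\in Z$ and every set $A$ of modes,*

$$I_u(z)=g_z\big(y_z-u_{a(z)}+o(1)\big), \tag{12}$$

$$\sum_{z:\,a(z)\in A}I_u(z)=\sum_{s\in\partial A}g_s\big(u_{a_+(s)}-u_{a_-(s)}\big)+o\Big(\sum_{s\in\partial A}g_s\Big). \tag{13}$$

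**Proof:** By passing to subsequences, we may assume that $\gamma$ is bounded or tends to infinity. If $\gamma\to\infty$, the first claim follows from (8) and Lemma 5. If $\gamma$ is bounded, elliptic estimates show that every subsequential limit of $v$ is harmonic for a weighted Laplacian on $M$, hence constant. So the oscillation of $v$ tends to zero, and the first claim follows again.

Let $m_z$ be the weighted mean of $u$ over the neighbors of $z$. The loop has relative weight $O(1/(nh^m))$, so $m_z=u_{a(z)}+o(1)$. From $I_u(z)=w(z)(u(z)-m_z)$ and (2) we get

$$\big(\mu+1/w(z)\big)I_u(z)=y_z-m_z .$$

Together with (4) this proves (12).

If $A$ is empty or contains all modes, both sides of (13) vanish. Assume that neither is the case. If $\gamma$ is bounded, the $g_s$ are of order one, while the currents $I_u(z)$ and the differences $u_{a_+}-u_{a_-}$ tend to zero. So (13) holds. It remains to treat $\gamma\to\infty$.

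*The test function.* Let $H^*=\max_\Gamma H$. By Lemma 4(b), $\sum_{\partial A}g_s$ is of order $g^*=\gamma^{1-m/2}e^{\gamma H^*}$. Fix $L\ge1$ and a smooth even function $\chi$ that equals one on $[0,1]$ and decreases to zero on $[1,2]$, vanishing thereafter. For $s\in\partial A$ put

$$\Psi_s(t)=\frac1{Z_{s,L}}\int_{-\infty}^t\chi(r/L)\,e^{-\nu_sr^2/2}dr,$$

normalized by $\Psi_s(\infty)=1$. Then $Z_{s,L}\to\sqrt{2\pi/\nu_s}$ as $L\to\infty$.

Let $\varphi^0$ be the average of $\mathbb 1_{W_A}$ against a smooth bump of radius $\gamma^{-1/2}$. Let $\zeta_s$ be fixed cutoffs with disjoint supports inside the boxes $N_s$, equal to one near $s$. Define

$$\varphi=\varphi^0+\sum_{s\in\partial A}\zeta_s\cdot\big(\Psi_s(\sqrt\gamma\,\xi)-\varphi^0\big).$$

A ball that misses $\Gamma$ lies, up to a null set, in $W_A$ or in $W_{A^c}$. Hence outside a $C_L\gamma^{-1/2}$-neighborhood of $\Gamma$, the function $\varphi$ is locally constant and equals the indicator of $\overline{W_A}$. In particular $\sum_zI_u(z)\varphi(z)$ is the left side of (13). Also $\|\nabla^j\varphi\|\le C_L\gamma^{j/2}$ for $j\le3$.

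*The errors.* Consider the support of $\nabla\varphi$. Outside the sets $\{\zeta_s=1\}$ we have $H\le H^*-c$ there for large $\gamma$, by Lemma 4(b). This part contributes $o(g^*)$ to the integral in (7). Inside $\{\zeta_s=1\}$ we have $|\xi|\le2L/\sqrt\gamma$, and so

$$p^\gamma\le C_L\,p(s)^\gamma e^{-c\gamma\|\eta\|^2}. \tag{14}$$

The right side of (7) is therefore at most $C_L\gamma^{7/2}\varepsilon\,e^{\gamma H^*}$, which is $o(g^*)$ by (6).

*The contribution of a pass.* On $\{\zeta_s=1\}$ substitute $(\xi,\eta)=(\xi',\eta')/\sqrt\gamma$. By Lemma 4(a), $\gamma^{-1}\Delta_\gamma\varphi$ is bounded and converges pointwise to

$$\Psi_s''(\xi')+\nu_s\xi'\,\Psi_s'(\xi')=\frac{\chi'(\xi'/L)}{L\,Z_{s,L}}\,e^{-\nu_s\xi'^2/2}.$$

The ratio $(p/p(s))^\gamma$ converges to $\exp\big(\nu_s\xi'^2/2-\sum_{j\ge2}\nu_j\eta_j'^2/2\big)$. By (14) the product converges in $L^1$. Since $|\tilde u|\le1$, this region contributes to $-\int\tilde u\,\Delta_\gamma\varphi\,p^\gamma dV$ the amount

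$$p(s)^\gamma\gamma^{1-\frac m2}\Big(-\frac1{L\,Z_{s,L}}\iint\tilde u\;\chi'(\xi'/L)\,e^{-\sum_j\nu_j\eta_j'^2/2}\,d\xi'd\eta'+o(1)\Big).$$

The function $-\chi'(\xi'/L)/L$ is a probability density on $[L,2L]$ and the negative of one on $[-2L,-L]$. On these two ranges, (8) and (9) give

$$\tilde u=u_{a_\pm(s)}+O\big((R+\|\eta'\|^2)/L^2\big)+o(1).$$

The Gaussian integral over $\eta'$ is $\prod_{j\ge2}\sqrt{2\pi/\nu_j}$. The contribution therefore equals $g_s(u_{a_+(s)}-u_{a_-(s)})$ up to an error $g_s(\delta_L+o(1))$, where $\delta_L\to0$ as $L\to\infty$. Letting first $n\to\infty$ and then $L\to\infty$ proves (13). □

**Theorem 3.** *Under Assumptions 1 and 2, the following statements hold almost surely.*

*(a) For every compact $K\subset\bigcup_aW_a$,*

$$\max_{x\in(\mathcal X\setminus Z)\cap K}\big|u(x)-F(a(x))\big|\to0 .$$

*(b) For $Z=\{z,z'\}$, the effective resistance of the graph satisfies*

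$$R_n(z,z')=(1+o(1))\Big(\frac{C_2\,nh^2}{2C_1}\big(p(z)^{1-\gamma}+p(z')^{1-\gamma}\big)+R_{\rm pass}\big(a(z),a(z')\big)\Big),$$

*where $R_{\rm pass}$ is the effective resistance in the network of modes and passes.*

**Proof:** (a) Put $e(a)=u_a-F(a)$ at the modes and $e=0$ at the terminals. For a non-empty set $A$ of modes, let $g(A)>0$ be the total conductance of the edges leaving $A$, including those to terminals. The currents of $F$ through these edges sum to zero. Subtracting this identity from (12) and (13) gives

$$\sum_{z:\,a(z)\in A}g_z\,e(a(z))+\sum_{s\in\partial A}g_s\big(e(a_+(s))-e(a_-(s))\big)=o(g(A)). \tag{15}$$

This is uniform in $A$, since there are finitely many such sets.

Let $N$ be the number of modes, and suppose that $\max e\ge\delta>0$ along a subsequence. The values of $e$ leave a gap of length at least $\delta/N$ in $[0,\max e]$. Let $A$ consist of the modes above this gap. Along every edge leaving $A$, the function $e$ drops by at least $\delta/N$. The left side of (15) is then at least $g(A)\delta/N$, a contradiction. The same argument applies to $-e$. Thus $e\to0$, and Proposition 2 gives (a).

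(b) Take $\mu=0$, $y_z=1$ and $y_{z'}=0$. Then $1/R_n=I_u(z)=-I_u(z')$. The large bracket in the claim is the resistance $R_*$ between the two terminals. By (12), (13) and $e\to0$,

$$1/R_n=1/R_*+o(g),$$

where $g$ is any of $g_z$, $g_{z'}$ and the sums $\sum_{\partial A}g_s$ with $a(z)\in A$ and $a(z')\notin A$. The least of these is the minimum cut between the terminals.

Let $b$ be the maximum, over paths between the terminals, of the least conductance on the path. Then $R_*\le C/b$, and the edges of conductance at most $b$ contain a cut. So the minimum cut is at most $C/R_*$, which proves (b). □

The first term in (b) is the sum of inverse degrees found in [16]. The second depends only on the two basins. It dominates when the passes become the bottleneck.

We finish with three consequences of (a).

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\theta<\infty$. The following limits hold in the sense of Theorem 3(a).*

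*(a) (Limit classifier.) Let $\mu=0$. Give the edge of a pass $s$ the height $H(s)$, and the edge of a terminal $z$ the height $H(z)-\theta$. Assume that these heights are distinct. Among the spanning forests with exactly one terminal in each tree, take the one of greatest total height. On $W_a$, the estimator converges to the label of the terminal in the tree containing $a$.*

*(b) (Critical window.) Let $\mu=0$. Suppose there are two modes $a_1,a_2$, a unique highest pass $s$ joining them, and two labeled points $z_i\in W_{a_i}$ with labels $y_i$ and $p(s)<p(z_1)<p(z_2)$. Put $\theta_*=\log(p(z_1)/p(s))$, fix $\alpha\in\mathbb R$, and let*

$$\theta_*\gamma=\log(nh^2)-\big(\tfrac m2-1\big)\log\log(nh^2)+\alpha .$$

*Then $u$ converges to $y_2$ on $W_{a_2}$, and on $W_{a_1}$ it converges to*

$$y_2+\frac{y_1-y_2}{1+\kappa e^{-\alpha}},\qquad\kappa=\frac{C_2\,p(z_1)}{2C_1}\,\frac{(2\pi\theta_*)^{m/2-1}\,\nu_s}{\sqrt{|\det\nabla^2H(s)|}} .$$

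*(c) (Regularization path.) Let $\mu=t^{-\gamma}$, where $t>0$ is not a critical value of $p$ and $p(z)\ne e^\theta t$ for all $z\in Z$. Let $\mathcal C$ be a component of $\{p>t\}$ whose core contains labeled points. On the basin of each mode in $\mathcal C$, the estimator converges to the arithmetic mean of the labels in that core.*

**Proof:** Note that $\gamma\to\infty$, because $\theta<\infty$ and $nh^2\to\infty$.

(a) By Wilson's algorithm [17, Ch. 4], $F(a)$ is the mean label of the terminal attached to $a$ in a random forest of the stated kind, drawn with probability proportional to the product of its conductances. For each edge, $\gamma^{-1}\log g$ converges to its height. The forest of greatest height is unique, so its probability tends to one.

(b) The lower passes between $a_1$ and $a_2$ have conductance $o(g_s)$. The network is therefore a series circuit with conductances $g_{z_1}$, $(1+o(1))g_s$ and $g_{z_2}$. Definition 1 gives $g_{z_2}/g_{z_1}\to\infty$ and $g_s/g_{z_1}\to\kappa e^{-\alpha}$.

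(c) The ratio $g_z/t^\gamma$ tends to one if $p(z)>e^\theta t$, and to zero otherwise. The ratio $g_s/t^\gamma$ tends to infinity if $p(s)>t$, and to zero otherwise.

The passes above $t$ connect all modes of $\mathcal C$. Indeed, if a set $A$ separates two of them, a path in $\mathcal C$ between the two meets $\Gamma$, and Lemma 4(b) gives a pass in $\partial A$ above $t$. These passes join the modes of $\mathcal C$ to no others, because ascending flow lines stay in their component.

The network energy of $F$ is $O(t^\gamma)$, by comparison with the function that vanishes at all modes. So $F$ is asymptotically constant on the modes of $\mathcal C$. The total current leaving this set of modes is zero, which identifies the constant as the stated mean. □

By (c), the regularization parameter selects a level of the cluster tree. The estimator then performs a vote within clusters of the kind studied by Rigollet [19], although no cluster is ever estimated explicitly. Manifolds with boundary, and the exact limit for a growing number of labels, are not covered by our results.

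## Appendix: Regularity and the geometry of the basins

**Proof of Proposition 1:** *Decay of oscillation.* Let $f$ be any function that is harmonic at all vertices of $B(x_0,r)$, and put

$$\omega(r)^2=\inf_{b\in\mathbb R}\big\langle|\tilde f-b|^2\big\rangle_{B(x_0,r)} .$$

We claim that there are $\kappa_0\in(0,1/8)$ and $A$ such that, for large $n$,

$$\omega(\kappa_0r)\le\tfrac12\,\omega(r)\qquad\text{whenever }Ah\le r\le1/(A\gamma). \tag{16}$$

Otherwise there are counterexamples with $n\to\infty$, $h/r\to0$ and $\gamma r\to0$. Normalize them so that $\omega(r)=1$, attained at $b=0$. Apply (1) with a cutoff that equals one on $B(x_0,2r/3)$ and vanishes outside $B(x_0,3r/4)$. With (4) and Lemma 2(a) this gives $\langle D_f^2\rangle_{B(x_0,r/2)}\le Cr^{-2}$.

Rescale by $r$ in normal coordinates. By (5) and Rellich's theorem, a subsequence of $\tilde f$ converges in $L^2$ of the ball of radius $1/2$. Apply Lemma 3 to a rescaled test function supported in that ball. Here $\mathcal E(f,\varphi)=0$. After division by $p(x_0)^\gamma r^{m-2}$, the error is $O(\gamma\varepsilon+h/r)$, and the rescaled operator tends to the Euclidean Laplacian.

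The limit is therefore harmonic, with $L^2$ norm bounded in terms of $m$. The interior gradient estimate gives $\limsup\omega(\kappa_0r)\le C_m\kappa_0$ along the subsequence. This is a contradiction if $C_m\kappa_0<1/2$, and (16) follows.

*Balls without labels.* Put $\rho=1/(A\gamma)$. Enlarge $A$ so that $8\rho\le r_1$ and no ball of radius $2\rho$ contains two labeled points. Let $|f|\le1$ be harmonic in $B(x_0,\rho)$, where $x_0$ is a vertex. Iterating (16) gives $\omega(r)\le C(\gamma r)^\beta$ for $2h\le r\le\rho$, where $\kappa_0^\beta=1/2$.

Summing over dyadic radii shows that the means of $\tilde f$ over $B(x_0,2h)$ and $B(x_0,r)$ differ by at most $C(\gamma r)^\beta$. By harmonicity, $f(x_0)$ is an average of $\tilde f$ over $B(x_0,2h)$ against a density bounded by $Ch^{-m}$. Hence

$$\big\langle|\tilde f-f(x_0)|\big\rangle_{B(x_0,r)}\le C(\gamma r)^\beta .$$

Now let $r=2d_M(x,x')+2h$. We may assume $r\le\rho$, since otherwise the proposition is trivial. If $f$ is harmonic in $B(x,2\rho)$, apply the last bound at $x$ and at $x'$. The two balls of radius $r$ share a fixed fraction of their volume, so $|f(x)-f(x')|\le C(\gamma r)^\beta$.

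*Balls with a label.* Suppose that $B(x,2\rho)$ contains $z\in Z$. Let $f_0$ be harmonic in this ball and equal to $f$ outside it. Then $|f_0|\le1$, so the previous step applies to $f_0$. We have $f-f_0=(f(z)-f_0(z))\psi$, where $\psi\ge0$ equals one at $z$, vanishes outside the ball and is harmonic at the other vertices inside it.

Since $\psi$ minimizes energy under these constraints, $\mathcal E(\psi)\le\mathcal E(\mathbb 1_{\{z\}})\le w(z)$. Lemma 2(a) gives $\int D_\psi^2\le C/(nh^2)$.

The function $\tilde\psi$ vanishes on a fixed fraction of $B(x',8\rho)$. By Lemma 2(b), its squared mean on that ball is at most $C\rho^{2-m}\int D_\psi^2$. Harmonicity at $x'$ and Lemma 2(c) now give

$$\psi(x')^2\le C\langle\tilde\psi\rangle_{B(x',2h)}^2\le Ch^{2-m}\log n\int D_\psi^2\le C\,\frac{\log n}{nh^m}.$$

The same bound holds at $x$. □

**Proof of Lemma 4:** (a) By the stable manifold theorem we can choose the chart so that the local stable manifold of $s$ is $\{\xi=0\}$ and its local unstable manifold is $\{\eta=0\}$. The flow then reads

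$$\dot\xi=\big(\nu_s+O(|\xi|+\|\eta\|)\big)\xi,\qquad\dot\eta=\big(-\operatorname{diag}(\nu_2,\dots,\nu_m)+O(|\xi|+\|\eta\|)\big)\eta .$$

Together with Taylor's formula for $H$, this gives the stated estimates on a box of some size $\delta_0$.

An orbit starting with $0<\xi\le\delta$ and $\|\eta\|\le\delta$ reaches $\xi=\delta_0$ with $\|\eta\|\le\delta$. The point $(\delta_0,0)$ lies in the open set $W_{a_+(s)}$. For small $\delta$ the orbit therefore lies in $W_{a_+(s)}$ too. The side $\xi<0$ is symmetric.

(b) The closed sets $\overline{W_A}$ and $\overline{W_{A^c}}$ cover the connected manifold $M$, so $\Gamma\neq\emptyset$. The basins are open and disjoint, so none meets $\Gamma$. By (a), a pass lies in $\Gamma$ exactly when it belongs to $\partial A$.

The set $\Gamma$ is compact and invariant under the flow. A maximizer $x_0$ of $H$ on $\Gamma$ is therefore a critical point, and it is not a mode. Suppose that $\nabla^2H(x_0)$ has at least two positive eigenvalues. For a small closed ball $B$ in Morse coordinates, the set $U=B\cap\{H>H(x_0)\}$ is then connected, and it misses $\Gamma$.

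Both $W_A$ and $W_{A^c}$ contain points arbitrarily close to $x_0$. Their orbits leave $B$ and gain a fixed amount of height while crossing its outer half. So both sets meet $U$. Thus $U$ is split into two disjoint, non-empty, relatively closed sets, a contradiction. Hence $x_0$ is a pass. □

**Proof of Lemma 5:** *Near a mode.* By interior elliptic estimates, the functions $y\mapsto v(\exp_a(y/\sqrt\gamma))$ converge locally uniformly along subsequences. Every limit is a bounded solution of

$$\Delta\phi+\langle\nabla^2H(a)y,\nabla\phi\rangle=0\quad\text{on }\mathbb R^m .$$

It is invariant under an ergodic Ornstein–Uhlenbeck semigroup, hence constant. So $v-v(a)\to0$ uniformly on $\{\|x-a\|\le R'/\sqrt\gamma\}$, for every fixed $R'$.

*In a basin.* Let $\Phi_t$ be the flow of $\nabla H$, and define on $W_a$

$$G(x)=\int_0^\infty\|\Phi_t(x)-a\|^2dt .$$

The flow converges to $a$ exponentially and locally uniformly, and its spatial derivatives decay exponentially. So $G$ is smooth, and $\langle\nabla H,\nabla G\rangle=-\|x-a\|^2$. Orbits in $\partial W_a$ stay away from $a$. By Fatou's lemma, $G\to\infty$ at $\partial W_a$, so the sets $\{G\le N\}$ are compact.

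For a suitable $R_N$ we have $\Delta_\gamma G=\Delta_MG-\gamma\|x-a\|^2\le-1$ on the region

$$\{G\le N\}\cap\{\|x-a\|\ge R_N/\sqrt\gamma\}.$$

For large $n$, the functions $\pm(v-v(a))-2G/N$ are therefore subsolutions on this region. They are at most zero on its outer boundary and at most $o(1)$ on its inner boundary. The maximum principle gives $|v-v(a)|\le2G/N+o(1)$ on $\{G\le N\}$. Since $N$ is arbitrary, the first claim follows.

*Near a pass.* Put $G_s=(R/\gamma+\|\eta\|^2)/\xi^2$ and $\Omega=\{G_s<1,\ 0<\xi<\delta\}$. On $\Omega$ we have $\|\eta\|<\xi$. Hence $|\Delta_MG_s|\le C/\xi^2$, with $C$ independent of $R$. Lemma 4(a) gives $\langle\nabla H,\nabla G_s\rangle\le-2cG_s$. Since $\gamma G_s\ge R/\xi^2$, a large fixed $R$ yields

$$\Delta_\gamma G_s\le(C-2cR)/\xi^2\le-1\quad\text{on }\Omega .$$

On $\partial\Omega$, either $G_s=1$ or the point lies in $\{\xi=\delta,\|\eta\|\le\delta\}$, which is a compact subset of $W_{a_+(s)}$. The maximum principle for $\pm(v-v(a_+(s)))-2G_s$ gives (9) on $\Omega$. Where $G_s\ge1$ the bound is trivial. The side $\xi<0$ is symmetric. □
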